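\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Dg}{\mathcal{D}_{\mathrm{gen}}}
\newcommand{\Dc}{\mathcal{D}_{\mathrm{col}}}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title{Competitive Feedback Optimization with Model Uncertainty:\\
Exact Limits of Regularization and Deterministic Adaptation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A feedback optimization controller with an inexact sensitivity can be regularized or made adaptive. We ask how much cost the model error forces on it, and when adaptation lowers that cost. We consider stable linear plants, quadratic costs, unconstrained inputs, and arbitrary disturbances. We characterize the best competitive ratio, over all deterministic causal controllers, against bounded and slowly varying inputs chosen in hindsight, allowing an arbitrarily small additive cost per step. With $m$ inputs, this ratio is at most $m+1$ for every compact uncertainty set, and the bound is sharp. Without input cost and with an error bounded in Frobenius norm, it equals a water-filling function of the nominal singular values. With a positive definite input cost, multiplying that cost by an explicit factor $\kappa$ in the gradient controller guarantees the ratio $\kappa$. We give a necessary and sufficient condition for this guarantee to be optimal. For Frobenius or column-wise error bounds and a nominal sensitivity without full row rank, the condition holds whenever $\kappa\le(1+\sqrt5)/2$.
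\end{abstract}

\section{Introduction}
Power grids and process plants run for long periods with unmeasured disturbances and rough models. Feedback optimization steers such systems by driving a gradient iteration with measured outputs \cite{survey}. The iteration needs only one part of the model, the steady-state sensitivity. An error in this matrix moves the closed loop away from the optimum and may destabilize it.

One response is robustness. Colombino et al.\ \cite{colombino} certify the stability of a controller built on a fixed approximate sensitivity. Chan et al.\ \cite{chan}, whose work is our starting point, pose a min-max problem over Frobenius or column-wise uncertainty sets. Following robust regression \cite{elghaoui,xu}, they turn it into ridge or lasso regularization and bound the tracking error. Their weights depend on the unknown optimizer, and their bound does not compare the closed-loop cost with the optimum of the true plant. The other response is adaptation, either by estimating the sensitivity \cite{picallo} or by probing the cost \cite{he}. Chan et al.\ argue that adaptation is demanding in high dimensions. These works do not determine the best performance available to either approach.

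The closest exact results come from minimax adaptive control. Rantzer studies the $\ell_2$-gain for finite model sets \cite{rantzer21}, for fully actuated systems whose input matrix is known up to sign \cite{rantzer25}, and for single-input systems \cite{rantzer26}. Ho \cite{ho} finds the optimal worst-case peak for a scalar system with an unknown pole. For unknown dynamics, Chen et al.\ \cite{chen} bound the gain of fully actuated systems, and Carruth et al.\ \cite{carruth} obtain bounded multiplicative regret in a scalar stochastic problem. Goel and Hassibi \cite{goel} optimize the competitive ratio for a known plant. To our knowledge, no exact optimal ratio was known for feedback optimization with an uncertain sensitivity.

In this paper we determine that ratio for stable linear plants, quadratic costs, and unconstrained inputs. Controllers are deterministic and causal, and may otherwise be nonlinear, time-varying, and of unlimited memory. Guarantees must hold for every disturbance sequence, in the sense of Definition~\ref{def}. We make three contributions.
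\begin{itemize}
\item For every compact uncertainty set, we reduce the optimal ratio to a static condition on quadratic functions. We construct a controller that comes arbitrarily close to it.
\item We show that the ratio never exceeds $m+1$, where $m$ is the number of inputs. For zero input cost and the Frobenius set of \cite{chan}, we compute it in closed form for every nominal sensitivity and every radius. We do the same for the column-wise set when the nominal matrix is tall with nonzero orthogonal columns.
\item We give a quadratic regularizer that does not depend on the disturbance. For a positive definite input cost, we characterize exactly when its guarantee is optimal among all controllers. In a tall isotropic model, this range grows with $m$. For such costs we also find the optimal ratio for small Frobenius errors around any nominal matrix.
\end{itemize}

Section~\ref{sec:problem} sets up the problem. Section~\ref{sec:design} gives the static reformulation and the controllers. Section~\ref{sec:guarantee} states the exact ratios, Section~\ref{sec:examples} works through two families of plants, and Section~\ref{sec:conclusion} concludes.

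\section{Background and Problem Formulation}\label{sec:problem}
\subsection{Preliminaries}
The plant is
\begin{equation}\label{plant}
x_{k+1}=Ax_k+Bu_k+d_{x,k},\qquad y_k=Cx_k+d_{y,k},
\end{equation}
with $u_k\in\R^m$, $y_k\in\R^p$, any state dimension, and $A$ Schur stable. Its sensitivity is $H=C(I-A)^{-1}B$. The cost is
\[
\Phi(u,y)=\|u\|_R^2+\|y\|^2,\qquad \|u\|_R^2=u^\top Ru,\quad R\succeq0 .
\]
This includes the output term $\lambda\|y_k-r_k\|_Q^2$ of \cite{chan}, by taking $\lambda^{1/2}Q^{1/2}(y_k-r_k)$ as the output.

Let $d_k$ be the output of \eqref{plant} under zero input. It collects the disturbances and the initial state, and it can be any sequence. The steady-state cost of an input $w$ at time $k$ is
\[
\Phi_k(w)=\Phi(w,Hw+d_k).
\]
With $u_{-1}=0$, the transient $\tilde y_k=y_k-Hu_k-d_k$ equals
$-\sum_{j=0}^kCA^j(I-A)^{-1}B(u_{k-j}-u_{k-j-1})$. Young's convolution inequality gives
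\begin{equation}\label{transient}
\sum_{k<T}\|\tilde y_k\|^2\le\Gamma^2\sum_{k<T}\|u_k-u_{k-1}\|^2,\qquad
\Gamma=\sum_{j\ge0}\|CA^j(I-A)^{-1}B\|.
\end{equation}
Thus $\Gamma$ measures how slowly the plant settles.

\subsection{Example: When Probing Pays}
Take the static plant $y=Hu+d$ with $R=0$, nominal sensitivity $\hat H=(1,0)^\top$, and $\|H-\hat H\|\le\varrho<1$. Under $d=(0,1)^\top$, a gradient controller started at zero sees $\hat H^\top y=0$ and never moves. It pays $1$ per step. For a suitably tilted $H$ the optimal cost is $1-\varrho^2$, so the ratio is $1/(1-\varrho^2)$.

Now let the input alternate between $1$ and $-1$. A constant disturbance would reveal $H$. A varying disturbance can hide $H$ by producing the nominal response $y=(u,1)^\top$, which costs $2$ per step. However, let $f$ be a unit vector normal to $H$. No input can change $f^\top y$, and its mean square is $f_1^2+f_2^2=1$. On this trajectory the ratio is therefore at most $2$. Theorem~\ref{thm:water} shows that the best guarantee is exactly $\min\{1/(1-\varrho^2),2\}$.

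\subsection{Problem Formulation}
The designer knows that $H\in\mathcal H=\hat H+\mathcal D$, where $\mathcal D$ is nonempty and compact. We write
\[
\Delta=H-\hat H,\qquad G=\hat H^\top\hat H,\qquad W_c=R+G/c .
\]
The two sets of \cite{chan} are
\[
\Dg=\{\Delta:\|\Delta\|_F\le\varrho\},\qquad
\Dc=\{\Delta:\|\Delta_i\|\le\varrho_i,\ i=1,\dots,m\},
\]
where $\varrho>0$ and $\Delta_i$ is the $i$th column. Let $\mathcal B\subset\R^m$ be the ball $\{\|b\|\le\varrho\}$ in the first case and the box $\{|b_i|\le\varrho_i\}$ in the second. In both cases, for every unit vector $f$, we have $\Delta^\top f\in\mathcal B$ if $\Delta\in\mathcal D$, and $fb^\top\in\mathcal D$ if $b\in\mathcal B$.

A \emph{controller} is any sequence of deterministic maps $u_k=K_k(y_0,\dots,y_k)$. For a comparison sequence $(w_k)$, put
\[
J_T=\sum_{k<T}\Phi(u_k,y_k),\qquad V_T=\sum_{0<k<T}\|w_k-w_{k-1}\|.
\]

\begin{definition}\label{def}
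A number $c>1$ is \emph{achievable} if, for all $L,\epsilon>0$, there are a controller and a constant $C_0$ such that
\begin{equation}\label{goal}
J_T\le c\sum_{k<T}\Phi_k(w_k)+\epsilon T+C_0(1+V_T)
\end{equation}
for every plant with $H\in\mathcal H$ and $\Gamma\le L$, every sequence $(d_k)$, every $T$, and every $(w_k)$ with $\|w_k\|\le L$. The \emph{optimal competitive ratio} $c^\star$ is the infimum of the achievable numbers.
\end{definition}

The $w_k$ may be the time-varying optimizers of the true plant, provided their norms are at most $L$. If $V_T/T\to0$, then \eqref{goal} bounds the long-run average cost by $c$ times the optimal one, plus $\epsilon$.

\section{Competitive Feedback Optimization}\label{sec:design}
\subsection{A Static Reformulation}
If the sensitivity is $H$ and the input $u$ gives the steady-state output $y$, then $w$ would have given $y+H(w-u)$. Let $\mu$ be a compactly supported distribution of pairs $(w,H)\in\R^m\times\mathcal H$. For $c>1$, define
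\[
F_{c,\mu}(u,y)=\Phi(u,y)-c\,\E\,\Phi\big(w,y+H(w-u)\big),\qquad
q_{c,\mu}(u)=\max_yF_{c,\mu}(u,y).
\]
The function $F_{c,\mu}$ is strictly concave in $y$. With $h=H(w-u)$, the maximizer and the maximum are
\begin{equation}\label{q}
y(u)=-\frac{c}{c-1}\E h,\qquad
q_{c,\mu}(u)=\|u\|_R^2-c\,\E\|w\|_R^2+\frac{c}{c-1}\|\E h\|^2-c\,\E\|h-\E h\|^2 .
\end{equation}
In particular, $y(\cdot)$ is affine and $q_{c,\mu}$ is quadratic.

\begin{theorem}\label{thm:static}
For every compact $\mathcal H$ and every $R\succeq0$, the ratio $c^\star$ is the infimum of the numbers $c>1$ for which
\begin{equation}\label{cond}
\inf_{u\in\R^m}q_{c,\mu}(u)\le0\quad\text{for every }\mu .
\end{equation}
\end{theorem}

\begin{proof}
Suppose that $\inf q_{c,\mu}=\gamma>0$ for some $\mu$. Given a controller, feed it the outputs $y_k=y(u_{k-1})$. For every $H\in\mathcal H$, the resulting trajectory is a closed-loop trajectory of the plant $(A,B,C)=(0,I,H)$ with $d_k=y_k-Hu_{k-1}$. For this plant, $\Gamma=\|H\|$ and $\Phi_{k+1}(w)=\Phi(w,y_{k+1}+H(w-u_k))$. Hence
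\[
J_{T+1}\ge\sum_{k<T}\Phi(u_k,y_{k+1})\ge\gamma T+c\,\E\sum_{k=1}^{T}\Phi_k(w).
\]
Take $\epsilon<\gamma$, and let $L$ bound $\|w\|$ and $\|H\|$ on the support of $\mu$. Average \eqref{goal} over $\mu$, with horizon $T+1$ and $w_k\equiv w$. This contradicts the last display for large $T$, so $c$ is not achievable.

Conversely, Appendix~\ref{app:static} shows that under \eqref{cond} the controller \eqref{adapt} below achieves every number larger than $c$.
\end{proof}

Condition \eqref{cond} is a form of Blackwell's approachability condition \cite{blackwell}. The map $y(\cdot)$ acts as a decoy plant, much like the reference model in the decision-estimation coefficient \cite{foster}. The main work of this paper is to evaluate the condition.

\begin{remark}
The lower bound uses only constant comparison inputs, and its disturbance is bounded whenever the inputs are. By taking expectations, it extends to randomized controllers if the disturbance may react to past inputs. It does not cover random dither that is independent of the disturbance, where bandit methods apply \cite{flaxman}.
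\end{remark}

\subsection{Design of Competitive Controllers}
\noindent\emph{$\bullet$ The regularized controller}

Let $\kappa$ be the least $c\ge1$ such that
\begin{equation}\label{kappa}
\Delta^\top\Delta\preceq(c-1)W_c\quad\text{for all }\Delta\in\mathcal D,
\end{equation}
with $\kappa=\infty$ if there is none. We have $\kappa<\infty$ if $R\succ0$, and $\kappa>1$ unless $\mathcal D=\{0\}$. For $\Dg$ and $R=rI\succ0$, it solves $(\kappa-1)(r+\lambda_{\min}(G)/\kappa)=\varrho^2$. Let $\mathcal U$ be the ball of radius $L$. Starting from $u_0=0$, the controller is
\begin{equation}\label{reg}
u_{k+1}=\proj_{\mathcal U}\big[u_k-2\eta(\kappa Ru_k+\hat H^\top y_k)\big].
\end{equation}
Its regularizer is $(\kappa-1)\|u\|_R^2$. The shape of $\mathcal D$ enters only through the scalar $\kappa$. In particular, the regularizer remains quadratic for column-wise errors, where the min-max problem of \cite{chan} leads to the lasso.

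\smallskip
\noindent\emph{$\bullet$ The adaptive controller}

Put $\zeta=(u,1,y)$. Let $\Theta(w,H)$ be the symmetric matrix with $\zeta^\top\Theta(w,H)\zeta=\Phi(w,y+H(w-u))$. Its block in $y$ is $I_p$. Let $\mathcal K$ be the convex hull of these matrices over $\|w\|\le L$ and $H\in\mathcal H$. For $\Theta\in\mathcal K$, put $q_{c,\Theta}(u)=\max_y[\Phi(u,y)-c\,\zeta^\top\Theta\zeta]$. Divide time into blocks $I_j=\{j\ell,\dots,(j+1)\ell-1\}$. Starting from any $\Theta_0\in\mathcal K$, the controller is
\begin{equation}\label{adapt}
u_k=u^{(j)}\in\argmin_{\|u\|\le U}q_{c,\Theta_j}(u)\quad(k\in I_j),\qquad
\Theta_{j+1}=\proj_{\mathcal K}\Big[\Theta_j-\eta\sum_{k\in I_j}\zeta_k\zeta_k^\top\Big],
\end{equation}
where the projection is in Frobenius norm. The parameters $U,\ell,\eta$ are chosen in the proof, and $U$ may exceed $L$.

The last term of \eqref{q} rewards inputs on which the candidate plants disagree. When that term makes $q_{c,\Theta_j}$ nonconvex, the minimizer moves to the boundary and the controller probes. The update follows the reduction of approachability to online gradient descent \cite{abernethy}. Data covariances also serve as the controller state in \cite{rantzer26}.

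\section{Performance Guarantees}\label{sec:guarantee}
For $0\le s_1\le\dots\le s_n$ and $\tau>0$, define the water-filling function
\begin{equation}\label{chi}
\chi(s;\tau)=\min\Big\{n+1,\ \min_{j:\,s_j>\tau}\frac{js_j-\sum_{i<j}s_i}{s_j-\tau}\Big\}.
\end{equation}

\begin{theorem}\label{thm:water}
The optimal ratio has the following properties.
\begin{enumerate}
\item[(a)] For every compact $\mathcal H$ and $R\succeq0$, we have $c^\star\le m+1$. For $\Dg$ we have $c^\star\le\chi(s;\varrho^2)$, where $s$ lists the eigenvalues of $R+G$.
\item[(b)] Let $R=0$ and $\mathcal D=\Dg$. Put $n=\min\{m,p-1\}$, and let $\sigma_0^2\le\dots\le\sigma_n^2$ be the $n+1$ largest eigenvalues of $\hat H\hat H^\top$. If $\varrho^2\le\sigma_0^2$, then $c^\star=1$. Otherwise,
\[
c^\star=\chi\big(\sigma_1^2,\dots,\sigma_n^2;\ \varrho^2-\sigma_0^2\big).
\]
\item[(c)] Let $R=0$, $\mathcal D=\Dc$, and $p>m$, and let $\hat H$ have nonzero orthogonal columns $\hat H_i$. Then $c^\star$ is the unique positive solution of
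\[
c=1+\sum_{i=1}^m\min\big\{1,\ c\varrho_i^2/\|\hat H_i\|^2\big\}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:water}.
\end{proof}

For $p>m$ we have $\sigma_0=0$, and (b) has a simple reading. Average the numbers $0,\sigma_1^2,\dots,\sigma_m^2$ from the bottom, allowing a fractional last term. Then $c^\star$ is the largest count for which the average is at most $\varrho^2$. Each input direction adds at most one to the ratio, and the value $m+1$ is reached at $\varrho^2=\|\hat H\|_F^2/(m+1)$. From that radius on, the nominal model no longer improves the worst-case ratio.

We next determine when regularization is optimal. Given a unit vector $e$ with $\hat H^\top e=0$, call $(w,H)\in\R^m\times\mathcal H$ \emph{critical for $e$} if $\Phi(w,Hw+e)=1/\kappa$.

\begin{theorem}\label{thm:reg}
Let $\mathcal D$ be compact with $1<\kappa<\infty$.
\begin{enumerate}
\item[(a)] With a small enough step size, \eqref{reg} achieves any given $c>\kappa$. Hence $c^\star\le\kappa$.
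\item[(b)] Let $\mathcal D$ be $\Dg$ or $\Dc$, let $R+G\succ0$, and let $\rank\hat H<p$. Then a critical pair exists. If also $\kappa\le(1+\sqrt5)/2$, then $c^\star=\kappa$.
\item[(c)] Let $R\succ0$. Then $c^\star=\kappa$ if and only if there are a unit vector $e$ with $\hat H^\top e=0$ and a distribution of pairs critical for $e$ such that, with $\bar H=\E H$,
\begin{equation}\label{spread}
\E w=0,\qquad
\kappa\,\E(H-\bar H)^\top(H-\bar H)\preceq R+\frac{\kappa}{\kappa-1}\bar H^\top\bar H .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:reg}.
\end{proof}

In the setting of (b), the ridge and lasso controllers of \cite{chan}, started at zero, stay there under $d_k\equiv e$. The critical pair shows that no choice of their weights gives a ratio below $\kappa$. So whenever $c^\star<\kappa$, adaptation strictly improves on all of them. The left side of the matrix inequality in \eqref{spread} measures how well a probe separates the worst-case plants, and the right side measures its cost. Regularization is optimal when those plants are spread over enough directions that no probe pays.

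If $R\succ0$ and $\hat H$ has full row rank, then (c) gives $c^\star<\kappa$. The last theorem covers this case for small Frobenius errors. For $R\succ0$, let $\Pi$ be the symmetric matrix of the quadratic form
\[
(R^{1/2}v,\,h)\mapsto\|h-\hat Hv\|^2-\varrho^2\|v\|^2 .
\]

\begin{theorem}\label{thm:small}
Let $R\succ0$ and $\mathcal D=\Dg$, with $\hat H$ of any shape and rank. Let $\alpha$ be the least positive eigenvalue of $\Pi$, and put $c_0=1+(\kappa-1)/\alpha$. Then $c^\star\le c_0\le\kappa$. Moreover, $c^\star=c_0$ if $c_0\varrho^2I\preceq R+G$, and in particular if $\kappa\le(1+\sqrt5)/2$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:small}. The argument uses angles between graphs, as the gap metric does \cite{georgiou}.
\end{proof}

\section{Worked Examples}\label{sec:examples}
First let $R=0$, $m=3$, $p=4$, and $\mathcal D=\Dg$, and let $G$ have eigenvalues $1,2,4$. Equation \eqref{kappa} and Theorem~\ref{thm:water}(b) give the following exact values.
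\[
\begin{array}{c|ccccc}
\varrho^2&1/4&1/2&9/10&1&\ge7/4\\\hline
\kappa&4/3&2&10&\infty&\infty\\
c^\star&4/3&2&30/11&3&4
\end{array}
\]
The gradient controller is optimal up to $\varrho^2=1/2$. Beyond that radius its ratio grows without bound, while the optimal ratio stays at most $4$.

The second family shows the role of the dimension.

\begin{corollary}\label{cor}
Let $\mathcal D=\Dg$, $p>m$, $R=rI$, and $G=gI$, with $r>0$ and $g\ge0$. Then $c^\star=\kappa$ if and only if $\phi((\kappa-1)/m)\ge0$, where
\[
\phi(s)=r(1-\kappa s)+\frac{g(1-s)(\kappa-s)}{\kappa-1}.
\]
In particular, $c^\star=\kappa$ if $\kappa(\kappa-1)\le m$, and $c^\star<\kappa$ if $\kappa\ge m+1$.
\end{corollary}

\begin{proof}
Apply identity \eqref{identity} of the appendix with $c=\kappa$, $u=0$, and $y=e$. A pair is critical exactly when $\|\Delta w\|=\varrho\|w\|$ and $\Delta w=-\frac{\kappa-1}{\kappa}(e+\hat Hw)$. Since $\|\Delta\|_F\le\varrho$, this means
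\[
\|w\|^{-2}=\frac{\kappa^2\varrho^2}{(\kappa-1)^2}-g,\qquad
\Delta=-\frac{\kappa-1}{\kappa}\,\frac{(e+\hat Hw)w^\top}{\|w\|^2}.
\]
The first right side is positive because $\varrho^2=(\kappa-1)(r+g/\kappa)$. The direction of $w$ is free. Let $\E w=0$ and $\Sigma=(\kappa-1)\E[ww^\top/\|w\|^2]$. Then $\E\Delta=-\hat H\Sigma/\kappa$ and $\E\Delta^\top\Delta=(r+g/\kappa)\Sigma$. Substitution shows that the inequality in \eqref{spread} holds exactly when $\phi\ge0$ at every eigenvalue of $\Sigma$.

As $\tr\Sigma=\kappa-1$, the largest eigenvalue lies in $[(\kappa-1)/m,\kappa-1]$. The function $\phi$ decreases on $[0,1]$ and is negative on $[1,\kappa]$, which proves necessity. A uniformly distributed direction gives $\Sigma=\frac{\kappa-1}{m}I$, which proves sufficiency.
\end{proof}

In this model regularization is therefore optimal at least up to $\kappa=\sqrt m$, which supports the preference of \cite{chan} for robustness in high dimensions. The case $m=1$, $g=0$ shows that the constant $(1+\sqrt5)/2$ in Theorem~\ref{thm:reg}(b) cannot be raised.

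\section{Conclusion}\label{sec:conclusion}
For stable linear plants with quadratic costs, we characterized the best competitive ratio of deterministic feedback optimization under sensitivity uncertainty. It is at most $m+1$, and it has a closed form for Frobenius errors without input cost. With a positive definite input cost, a condition on the worst-case plants decides whether the guarantee obtained by scaling that cost is optimal. We do not have a closed form for large errors with $R\succ0$, or for general column-wise errors. The exact ratios under input constraints and for nonlinear plants also remain open.

\appendices
\section{Supporting Lemmas}
The first two lemmas are used for the controllers. The next two give lower bounds on $c^\star$, and the last gives the matching upper bounds.

\begin{lemma}[cf.\ \cite{zinkevich}]\label{lem:ogd}
Let $\mathcal K$ be a compact convex set of diameter $D$ in a Euclidean space. Let $\theta_0\in\mathcal K$ and $\theta_{j+1}=\proj_{\mathcal K}[\theta_j-\eta g_j]$. For any $\vartheta_j\in\mathcal K$,
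\[
\sum_{j<N}\langle g_j,\theta_j-\vartheta_j\rangle\le
\frac{D^2+2D\sum_{0<j<N}\|\vartheta_j-\vartheta_{j-1}\|}{2\eta}+\frac\eta2\sum_{j<N}\|g_j\|^2 .
\]
\end{lemma}

\begin{proof}
The projection is nonexpansive, so
$2\eta\langle g_j,\theta_j-\vartheta_j\rangle\le\|\theta_j-\vartheta_j\|^2-\|\theta_{j+1}-\vartheta_j\|^2+\eta^2\|g_j\|^2$.
Sum over $j$ and use $\|\theta_j-\vartheta_j\|^2-\|\theta_j-\vartheta_{j-1}\|^2\le2D\|\vartheta_j-\vartheta_{j-1}\|$.
\end{proof}

\begin{lemma}\label{lem:transient}
Put $\tilde\Phi_k=\Phi(w_k,y_k+H(w_k-u_k))$. Suppose that for all $L,\delta>0$ there are a controller and a constant $C_\delta$ such that, in all the cases listed in Definition~\ref{def},
\begin{align}
J_T&\le c\sum_{k<T}\tilde\Phi_k+\delta(J_T+T)+C_\delta(1+V_T),\label{need1}\\
\sum_{k<T}\|u_k-u_{k-1}\|^2&\le\delta(J_T+T)+C_\delta.\label{need2}
\end{align}
Then these controllers achieve every $c'>c$.
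\end{lemma}

\begin{proof}
Since $y_k+H(w_k-u_k)=Hw_k+d_k+\tilde y_k$, we have
\[
\tilde\Phi_k\le(1+\sqrt\delta)\Phi_k(w_k)+(1+1/\sqrt\delta)\|\tilde y_k\|^2 .
\]
Combining this with \eqref{transient}, \eqref{need1}, and \eqref{need2} gives, for some constant $C'$,
\[
(1-\delta')J_T\le c(1+\sqrt\delta)\sum_{k<T}\Phi_k(w_k)+\delta'T+C'(1+V_T),
\]
where $\delta'=\delta+cL^2(\delta+\sqrt\delta)$. Take $\delta$ small and divide by $1-\delta'$.
\end{proof}

\begin{lemma}\label{lem:decoy}
Let $y^\circ(\cdot)$ be an affine map with $\inf_u\Phi(u,y^\circ(u))>0$. If $F_{c,\mu}(u,y^\circ(u))\ge0$ for all $u$, then $c^\star\ge c$.
\end{lemma}

\begin{proof}
For $1<c'<c$ we have $q_{c',\mu}(u)\ge(1-c'/c)\Phi(u,y^\circ(u))$. So \eqref{cond} fails at $c'$, and $c'$ is not achievable.
\end{proof}

\begin{lemma}\label{lem:rankone}
Let $\mathcal D$ be $\Dg$ or $\Dc$, let $\rank\hat H<p$, and let $c>1$. Let $v$ be a finitely supported random vector, and put $b=W_cv$. Suppose that $b\in\mathcal B$ and $b^\top v=c-1$ almost surely, and that $c\,\E bb^\top\preceq R+G$. Then $c^\star\ge c$.
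\end{lemma}

\begin{proof}
Multiplying $v$ by an independent fair sign preserves the hypotheses, so assume that $v$ is symmetric. Choose a unit vector $e$ with $\hat H^\top e=0$. Since $v^\top W_cv=c-1$, we can define $\omega>0$ by
\[
\omega^2=c^2-v^\top Gv=c(1+v^\top Rv).
\]
Put $f=(\omega e+\hat Hv)/c$, $H=\hat H-fb^\top$, and $w=v/\omega$. Then $\|f\|=1$, so $H\in\mathcal H$. For $y^\circ(u)=e+\hat Hu$,
\[
y^\circ(u)+H(w-u)=e+\hat Hw-fb^\top(w-u)=f\,(1/\omega+b^\top u).
\]
Therefore
\begin{equation}\label{rankone}
\Phi\big(w,y^\circ(u)+H(w-u)\big)=\frac1c+\frac{2b^\top u}{\omega}+(b^\top u)^2 .
\end{equation}
The middle term has mean zero. So $c$ times the mean of \eqref{rankone} is at most $1+u^\top(R+G)u=\Phi(u,y^\circ(u))$, and Lemma~\ref{lem:decoy} applies.
\end{proof}

\begin{lemma}\label{lem:count}
Suppose that $\inf q_{c,\mu}>0$.
\begin{enumerate}
\item[(a)] If $R=0$ and $p\le m$, there is a fixed subspace of dimension $m+1-p$ on which $H$ vanishes almost surely.
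\item[(b)] Let $R\succeq0$, and let $a_1,\dots,a_m$ be orthonormal eigenvectors of $R+G$ with eigenvalues $s_i$. There is $t\in[0,1]^m$ with
\[
\sum_it_i=c-1,\qquad t_is_i\le c\,\E\|\Delta a_i\|^2\quad(i=1,\dots,m).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $M_H=[R^{1/2};H]\in\R^{(m+p)\times m}$, and let $P_H$ be the orthogonal projector onto its range. Put $\Lambda=M_H[-I,\ w]$, $\bar\Lambda=\E\Lambda$, $S=\E\Lambda^\top\Lambda$, and $\bar P=\E P_H$. Let $S_{11}$ be the leading $m\times m$ block of $S$. Because $P_H\Lambda=\Lambda$,
\begin{equation}\label{lmi}
\begin{bmatrix}\bar P&\bar\Lambda\\\bar\Lambda^\top&S\end{bmatrix}\succeq0,\qquad
\bar P\preceq I,\qquad\tr\bar P\le m,\qquad S_{11}\succeq R .
\end{equation}
With $z=(R^{1/2}u,y)$ and $\hat u=(u,1)$, we have $\Phi(u,y)=\|z\|^2$ and
\begin{equation}\label{form}
\E\,\Phi(w,y+H(w-u))=\|z\|^2+2z^\top\bar\Lambda\hat u+\hat u^\top S\hat u .
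\end{equation}
Maximizing over all $z\in\R^{m+p}$ gives
\begin{equation}\label{relax}
0<q_{c,\mu}(u)\le\frac{c^2}{c-1}\|\bar\Lambda\hat u\|^2-c\,\hat u^\top S\hat u .
\end{equation}
By homogeneity and continuity,
\begin{equation}\label{cone}
\|\bar\Lambda\xi\|^2\ge(1-1/c)\,\xi^\top S\xi\quad\text{for all }\xi\in\R^{m+1}.
\end{equation}
By \eqref{relax}, every null vector of $\bar\Lambda$ has the form $(u,0)$. By \eqref{cone}, it satisfies $u^\top S_{11}u=\E\|M_Hu\|^2=0$. If $R=0$, then $\rank\bar\Lambda\le p$, and (a) follows.

For (b) we may assume $R\succ0$. Indeed, replacing $R$ by $R+\delta I$ lowers $q_{c,\mu}$ by at most $c\delta\,\E\|w\|^2$, keeps the $a_i$, and increases the $s_i$.

With $R\succ0$, the matrix $\bar\Lambda$ is injective. For $z=\bar\Lambda\xi$, the block inequality in \eqref{lmi} gives
\[
\|z\|^4=(z^\top\bar\Lambda\xi)^2\le(z^\top\bar Pz)(\xi^\top S\xi).
\]
Together with \eqref{cone}, this shows that $z^\top\bar Pz\ge(1-1/c)\|z\|^2$ on the range of $\bar\Lambda$, which has dimension $m+1$. Let $\nu_1\le\nu_2\le\cdots$ be the eigenvalues of $I-\bar P$. The min-max principle and $\tr\bar P\le m$ now give
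\[
\nu_{m+1}\le1/c,\qquad\nu_1+\dots+\nu_{m+1}\ge1 .
\]

The vectors $f_i=M_{\hat H}a_i/\sqrt{s_i}$ are orthonormal. Put $\pi_i=f_i^\top(I-\bar P)f_i$, and suppose that exactly $j$ of these numbers exceed $1/c$. By Ky Fan's principle \cite{fan}, the sum of a quadratic form over $l$ orthonormal vectors is at least the sum of its $l$ smallest eigenvalues. So the other $m-j$ numbers sum to at least $\nu_1+\dots+\nu_{m-j}\ge1-(j+1)/c$. Hence
\[
\sum_i\min\{1,c\pi_i\}\ge j+c-(j+1)=c-1 .
\]
Choose $0\le t_i\le\min\{1,c\pi_i\}$ with sum $c-1$. Since $(I-P_H)M_H=0$,
\[
s_i\pi_i=\E\|(I-P_H)(M_{\hat H}-M_H)a_i\|^2\le\E\|\Delta a_i\|^2,
\]
which proves (b).
\end{proof}

\section{Proof of Achievability in Theorem~\ref{thm:static}}\label{app:static}
Assume \eqref{cond} and fix $L,\delta>0$. We verify the hypotheses of Lemma~\ref{lem:transient} for \eqref{adapt}.

The set $\mathcal K$ is compact. Each $\Theta\in\mathcal K$ is the mean of $\Theta(w,H)$ under a finitely supported $\mu$, so $\inf_uq_{c,\Theta}(u)\le0$. The relatively open sets $\{\Theta:q_{c,\Theta}(u)<\delta/2\}$, $u\in\R^m$, therefore cover $\mathcal K$. A finite subcover gives a radius $U$ for which the minimum in \eqref{adapt} is always at most $\delta/2$. Thus
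\begin{equation}\label{step}
\Phi(u_k,y_k)\le c\,\zeta_k^\top\Theta_j\zeta_k+\delta/2\qquad(k\in I_j).
\end{equation}
The input changes at most once per block, so the left side of \eqref{need2} is at most $4U^2(T/\ell+1)$. Choosing $\ell\ge4U^2/\delta$ gives \eqref{need2}.

Let $Z_k$ be $\zeta_k\zeta_k^\top$ with its block $y_ky_k^\top$ set to zero. All matrices in $\mathcal K$ agree in that block. So replacing $\zeta_k\zeta_k^\top$ by $Z_k$ changes neither the projection nor the inner product with a difference of two members of $\mathcal K$. Also,
\[
\sum_{k<T}\|Z_k\|_F^2\le C_1(J_T+T),\qquad C_1=2(1+U^2)^2 .
\]
Put $\vartheta_k=\Theta(w_k,H)$, so that $\tilde\Phi_k=\zeta_k^\top\vartheta_k\zeta_k$. The path length of $(\vartheta_k)_{k<T}$ is at most $C_2V_T$, where $C_2$ depends only on $L$, $R$, and $\mathcal H$. For $k\in I_j$,
\[
\zeta_k^\top\Theta_j\zeta_k-\tilde\Phi_k\le\langle Z_k,\Theta_j-\vartheta_{j\ell}\rangle+\eta\|Z_k\|_F^2+\frac{\|\vartheta_{j\ell}-\vartheta_k\|_F^2}{4\eta}.
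\]
Sum over $k<T$. The last terms add up to at most $\ell DC_2V_T/(4\eta)$, where $D$ is the diameter of $\mathcal K$. For the first terms, use Lemma~\ref{lem:ogd} with $g_j=\sum_{k\in I_j,\,k<T}Z_k$. Truncating the last block does not affect the iterates that appear, and $\sum_j\|g_j\|_F^2\le\ell\sum_{k<T}\|Z_k\|_F^2$. We obtain, for a constant $C_3$,
\[
\sum_{k<T}\big(\zeta_k^\top\Theta_{\lfloor k/\ell\rfloor}\zeta_k-\tilde\Phi_k\big)\le\eta(\ell/2+1)C_1(J_T+T)+C_3(1+V_T).
\]
Choose $\eta$ with $c\eta(\ell/2+1)C_1\le\delta/2$. Then \eqref{step} gives \eqref{need1}.\qed

\section{Proof of Theorem~\ref{thm:water}}\label{app:water}
For $1\le c\le n+1$, minimize $\sum_it_is_i$ over $t\in[0,1]^n$ with $\sum_it_i=c-1$. Filling the smallest $s_i$ first shows that the minimum is the convex function
\[
\Psi(c)=\max_j\Big[\sum_{i<j}s_i+(c-j)s_j\Big].
\]
Rearranging each of the inequalities in $\Psi(c)\le c\tau$ gives, for $c\ge1$,
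\begin{equation}\label{lp}
c\le\chi(s;\tau)\iff\text{some }t\in[0,1]^n\text{ has }\sum_it_i=c-1\text{ and }\sum_it_is_i\le c\tau .
\end{equation}

\emph{Part (a).} If \eqref{cond} fails at $c$, Lemma~\ref{lem:count}(b) gives $c\le m+1$. For $\Dg$ it also gives $\sum_it_is_i\le c\,\E\|\Delta\|_F^2\le c\varrho^2$, so $c\le\chi(s;\varrho^2)$. Theorem~\ref{thm:static} yields both bounds.

\emph{Part (b) for $p>m$.} Here $n=m$, $\sigma_0=0$, and $s_i=\sigma_i^2$. The upper bound is part (a). Let $1<c<\chi(s;\varrho^2)$, and first suppose that $s_1>0$. Take $t$ from \eqref{lp} and independent fair signs $\varepsilon_i$, and put
\begin{equation}\label{signs}
v=\sum_i\varepsilon_i\sqrt{ct_i/s_i}\,a_i,\qquad b=W_cv=\sum_i\varepsilon_i\sqrt{t_is_i/c}\,a_i .
\end{equation}
Then $b^\top v=c-1$, $\|b\|\le\varrho$, and $c\,\E bb^\top=\sum_it_is_ia_ia_i^\top\preceq G$. Lemma~\ref{lem:rankone} gives $c^\star\ge c$.

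Now let $s_1=0$. Convexity and $\Psi(1)=0<\varrho^2$ give $\Psi(c)<c\varrho^2$. For small $\delta$, the set $\mathcal H$ contains the ball of radius $\varrho-\delta$ around a matrix of full column rank within $\delta$ of $\hat H$, and the strict inequality persists for this ball. Shrinking $\mathcal H$ cannot increase $c^\star$, so again $c^\star\ge c$.

\emph{Part (b) for $p\le m$.} Here $n=p-1$ and $\|\hat H\|_F^2=\sum_{i=0}^n\sigma_i^2$. If $n=0$, a distribution violating \eqref{cond} would have $H=0$ by Lemma~\ref{lem:count}(a), and then $q_{c,\mu}\equiv0$. So none exists and $c^\star=1$.

Let $n\ge1$. Consider distributions with $H=H'\Omega^\top$, for a fixed $\Omega\in\R^{m\times n}$ with orthonormal columns. Then $q_{c,\mu}(u)=q_{c,\mu'}(\Omega^\top u)$, where $\mu'$ is the law of $(\Omega^\top w,H')$. Moreover,
\begin{equation}\label{split}
\|H-\hat H\|_F^2=\|H'-\hat H\Omega\|_F^2+\|\hat H\|_F^2-\sum_{i=1}^ns_i',
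\end{equation}
where $s_1'\le\dots\le s_n'$ are the eigenvalues of $\Omega^\top G\Omega$. By interlacing, $s_i'\le\sigma_i^2$.

Equality holds when $\Omega$ consists of the $n$ leading right singular vectors of $\hat H$. If $\varrho^2>\sigma_0^2$, this choice leaves a problem with $n<p$ inputs and squared radius $\varrho^2-\sigma_0^2$. The previous case and Theorem~\ref{thm:static} give the lower bound.

Conversely, let $\mu$ violate \eqref{cond} at $c>1$. By Lemma~\ref{lem:count}(a), it has the above form for some $\Omega$. Apply Lemma~\ref{lem:count}(b) to $\mu'$, with nominal matrix $\hat H\Omega$, and use \eqref{split}. This gives $t\in[0,1]^n$ with sum $c-1$ and
\[
\varrho^2\ge\|\hat H\|_F^2-\sum_{i=1}^n(1-t_i/c)s_i'\ge\sigma_0^2+\frac1c\sum_{i=1}^nt_i\sigma_i^2 .
\]
This is impossible if $0<\varrho^2\le\sigma_0^2$. Otherwise \eqref{lp} gives the upper bound.

\emph{Part (c).} Take the coordinate vectors as the $a_i$, so that $s_i=\|\hat H_i\|^2$. The right side of the stated equation, divided by $c$, decreases strictly from $\infty$ to $0$. So the solution $\bar c$ is unique, and $\bar c\ge1$. If \eqref{cond} fails at $c$, Lemma~\ref{lem:count}(b) gives $c-1\le\sum_i\min\{1,c\varrho_i^2/s_i\}$, hence $c\le\bar c$. If $\bar c>1$, use \eqref{signs} with $c=\bar c$ and $t_i=\min\{1,c\varrho_i^2/s_i\}$. Then $|b_i|\le\varrho_i$, and Lemma~\ref{lem:rankone} gives $c^\star\ge\bar c$.\qed

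\begin{remark}
The bound $\chi(s;\varrho^2)$ can be approached with standard convex programs. Let $R\succ0$. Enlarge $\mathcal K$ to the set of forms \eqref{form} whose coefficients, for some $\bar P$, satisfy \eqref{lmi}, $\tr(M_{\hat H}^\top(I-\bar P)M_{\hat H})\le\varrho^2$, and a large enough bound on $\tr S$. The proof of $c\le\chi(s;\varrho^2)$ uses only these constraints, so Appendix~\ref{app:static} applies to the enlarged set for every larger $c$. Each block of \eqref{adapt} then needs one semidefinite program and one trust-region subproblem. For singular $R$, design with $R+\delta I$, which adds at most $c\delta L^2$ per step to \eqref{goal}.
\end{remark}

\section{Proof of Theorem~\ref{thm:reg}}\label{app:reg}
For $v=w-u$ and $c>1$, expanding the squares gives
\begin{equation}\label{identity}
c\,\Phi(w,y+Hv)-\Phi(u,y)=2v^\top(cRu+\hat H^\top y)+(c-1)\|u\|_R^2+\psi_c(v,\Delta,y),
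\end{equation}
where
\[
\psi_c(v,\Delta,y)=\frac{c}{c-1}\,v^\top\big[(c-1)W_c-\Delta^\top\Delta\big]v
+(c-1)\Big\|y+\hat Hv+\frac{c}{c-1}\Delta v\Big\|^2 .
\]
By \eqref{kappa}, both terms of $\psi_\kappa$ are nonnegative.

\emph{Part (a).} Put $g_k=2(\kappa Ru_k+\hat H^\top y_k)$. Identity \eqref{identity} gives
\[
\Phi(u_k,y_k)\le\kappa\tilde\Phi_k+g_k^\top(u_k-w_k).
\]
We have $\|g_k\|^2\le8(\kappa^2\|R\|+\|\hat H\|^2)\Phi(u_k,y_k)$ and $\|u_{k+1}-u_k\|\le\eta\|g_k\|$. For small $\eta$, these bounds and Lemma~\ref{lem:ogd} give \eqref{need1} with $c=\kappa$, and also \eqref{need2}. Apply Lemma~\ref{lem:transient}.

\emph{Part (b).} By the minimality of $\kappa$ and compactness, $(\kappa-1)W_\kappa-\Delta^\top\Delta$ is singular for some $\Delta\in\mathcal D$. Scale a null vector $v$ so that $v^\top W_\kappa v=\kappa-1$. Then $\|\Delta v\|=\kappa-1$, and
\[
b=W_\kappa v=\Delta^\top\frac{\Delta v}{\kappa-1}\in\mathcal B .
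\]
The construction in Lemma~\ref{lem:rankone} gives a critical pair, by \eqref{rankone} at $u=0$. By the Cauchy--Schwarz inequality, $bb^\top\preceq(\kappa-1)W_\kappa$. If $\kappa(\kappa-1)\le1$, then $\kappa bb^\top\preceq R+G$, and Lemma~\ref{lem:rankone} gives $c^\star\ge\kappa$.

\emph{Part (c).} We use three facts. First, by \eqref{q}, the matrix inequality in \eqref{spread} says that $q_{\kappa,\mu}$ is convex. Second, since $y(u)$ is a maximizer,
\begin{equation}\label{grad}
\nabla q_{c,\mu}(u)=2Ru+2c\,\E H^\top\big(y(u)+H(w-u)\big).
\end{equation}
Third, \eqref{identity} at $u=0$ gives, for any vector $e$,
\begin{equation}\label{psi}
\psi_\kappa(v,\Delta,e)=\kappa\Phi(v,e+Hv)-\|e\|^2-2v^\top\hat H^\top e .
\end{equation}
A zero of this nonnegative function is a minimizer in $v$, so at such a zero
\begin{equation}\label{stat}
\kappa Rv+\kappa H^\top(e+Hv)=\hat H^\top e .
\end{equation}

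For sufficiency, let $e$ and $\mu$ be as stated. The support of $\mu$ is compact because $R\succ0$. By \eqref{psi}, $\psi_\kappa(w,\Delta,e)=0$ almost surely. Hence $e+Hw=(e+\hat Hw)/\kappa$. Taking means gives $\E Hw=-(1-1/\kappa)e$, so $y(0)=e$ and $q_{\kappa,\mu}(0)=0$. Equations \eqref{grad} and \eqref{stat} give $\nabla q_{\kappa,\mu}(0)=-2\kappa R\,\E w=0$. By convexity, $q_{\kappa,\mu}\ge0$. Since $R\succ0$ and $y(0)\ne0$, Lemma~\ref{lem:decoy} applies to $y(\cdot)$ and gives $c^\star\ge\kappa$.

For necessity, let $c^\star=\kappa$. By Theorem~\ref{thm:static}, there are $c_j\uparrow\kappa$ and $\mu_j$ such that $q_j=q_{c_j,\mu_j}$ is positive everywhere. Write $\E_j$ for the mean under $\mu_j$. Put $\bar u_j=\E_jw$ and $v=w-\bar u_j$, and let $\bar y_j$ be the maximizer in \eqref{q} at $\bar u_j$. Averaging \eqref{identity} gives
\begin{equation}\label{avg}
0>-q_j(\bar u_j)=(c_j-1)\|\bar u_j\|_R^2+\E_j\psi_{c_j}(v,\Delta,\bar y_j).
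\end{equation}
So $v$ is not almost surely zero. Scaling $w$ preserves the positivity of $q_j$, and we normalize $\E_j\|v\|^2=1$. Then $\bar y_j$ is bounded by \eqref{q}. Along a subsequence, $\bar y_j\to e$ and the law of $(v,H)$ converges weakly to some $\mu$. Since second moments are bounded, means of continuous functions with at most linear growth in $v$ converge. In particular, $\E v=0$.

The normalization gives $\E_j[\psi_{c_j}(v,\Delta,\bar y_j)-\psi_\kappa(v,\Delta,e)]\to0$. As $\psi_\kappa\ge0$, \eqref{avg} forces
\[
q_j(\bar u_j)\to0,\qquad\bar u_j\to0,\qquad\E_j\psi_\kappa(v,\Delta,e)\to0 .
\]
The last limit implies $e\ne0$, because $\psi_\kappa(v,\Delta,0)\ge\kappa\|v\|_R^2$ by \eqref{psi}. By the portmanteau theorem, it also implies that $\psi_\kappa(v,\Delta,e)=0$ holds $\mu$-almost surely.

The $q_j$ are nonnegative quadratics with bounded Hessians, so $q_j(\bar u_j)\to0$ implies $\nabla q_j(\bar u_j)\to0$. By \eqref{grad}, $\E H^\top(e+Hv)=0$. Averaging \eqref{stat} then gives $\hat H^\top e=0$. By \eqref{psi}, the pair $(v/\|e\|,H)$ is almost surely critical for $e/\|e\|$. Finally, the Hessians of the $q_j$ are positive semidefinite, and their limit gives the inequality in \eqref{spread}.\qed

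\section{Proof of Theorem~\ref{thm:small}}\label{app:small}
The matrix $\Pi$ has $p$ positive and $m$ negative eigenvalues. Its last diagonal block is $I_p$, so interlacing gives $\alpha\ge1$ and $c_0\le\kappa$. For $\beta>0$, minimizing over $h$ shows that $\Pi+\beta I\succeq0$ exactly when $\varrho^2I\preceq\beta W_{1+\beta}$. Hence the least eigenvalue of $\Pi$ is $-\beta$ with $\beta=\kappa-1$. We identify $(u,y)$ with $z=(R^{1/2}u,y)$. Let $\mathcal P$ be the span of the eigenvectors with positive eigenvalues.

\emph{Upper bound.} For $H\in\mathcal H$, the vector $\xi=M_H(w-u)$ satisfies $\xi^\top\Pi\xi\le0$. Write $\xi=\xi'+\xi''$ with $\xi'\in\mathcal P$ and $\xi''\perp\mathcal P$. Then $\alpha\|\xi'\|^2\le\beta\|\xi''\|^2$. For $z\in\mathcal P$,
\[
\|z\|\le\|z+\xi'\|+\sqrt{\beta/\alpha}\,\|\xi''\|\le\sqrt{c_0}\,\|z+\xi\| .
\]
That is,
\begin{equation}\label{angle}
\Phi(u,y)\le c_0\,\Phi(w,y+H(w-u))\qquad\text{for }z\in\mathcal P,\ w\in\R^m,\ H\in\mathcal H .
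\end{equation}
Fix $c>c_0$ and $\mu$. The points $(u,y(u))$ form an affine space of dimension $m$. If it meets $\mathcal P$, then \eqref{angle} gives $q_{c,\mu}(u)\le0$ at that point. Otherwise its direction space contains a nonzero $(u',y')$ in $\mathcal P$. The coefficient of $t^2$ in $q_{c,\mu}(tu')$ is $\Phi(u',y')-c\,\E\|y'-Hu'\|^2$, which is negative by \eqref{angle} with $w=0$. So \eqref{cond} holds, and $c^\star\le c_0$.

\emph{Lower bound.} Let $z_0=(R^{1/2}u^0,y^0)$ and $z_1$ be unit eigenvectors for $\alpha$ and $-\beta$. Put
\[
\xi_\pm=\frac{-\beta z_0\pm\sqrt{\alpha\beta}\,z_1}{\alpha+\beta}=(R^{1/2}v_\pm,h_\pm).
\]
Then $\xi_\pm^\top\Pi\xi_\pm=0$, so $\|h_\pm-\hat Hv_\pm\|=\varrho\|v_\pm\|$ and $v_\pm\ne0$. Hence
\[
H_\pm=\hat H+(h_\pm-\hat Hv_\pm)v_\pm^\top/\|v_\pm\|^2
\]
lies in $\mathcal H$ and maps $v_\pm$ to $h_\pm$. Put $w_\pm=u^0+v_\pm$, and let $\mu$ be uniform on the two pairs $(w_\pm,H_\pm)$.

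We have $\|z_0+\xi_\pm\|^2=1/c_0$ and $c_0\,\E(z_0+\xi_\pm)=z_0$. So $F=F_{c_0,\mu}$ and $\nabla_yF$ vanish at $(u^0,y^0)$. Moreover, $w_\pm$ attains equality in \eqref{angle} and thus minimizes its right side. Hence $Rw_\pm+H_\pm^\top(y^0+h_\pm)=0$, and
\[
\nabla_uF(u^0,y^0)=2R(u^0-c_0\,\E w)=0 .
\]
Let $y^\circ(u)=y^0+\hat H(u-u^0)$. Since $F$ is quadratic,
\[
F(u,y^\circ(u))=(u-u^0)^\top\big(R+G-c_0\,\E\Delta^\top\Delta\big)(u-u^0).
\]
This is nonnegative if $c_0\varrho^2I\preceq R+G$. The minimum of $\Phi(u,y^\circ(u))$ is positive, because otherwise $y^0=\hat Hu^0$ and $z_0^\top\Pi z_0\le0$. Lemma~\ref{lem:decoy} gives $c^\star\ge c_0$. Finally, if $\kappa(\kappa-1)\le1$, then $c_0\varrho^2I\preceq\kappa(\kappa-1)W_\kappa\preceq R+G$.\qed

\end{document}
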